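# Exact Conic Formulations of Stochastic Dominance Constraints with Non-Polyhedral Weight Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large an exact conic formulation of a sampled multivariate second-order dominance constraint must be. The number $m$ of criteria and the convex weight set $\mathcal C$ are fixed, the benchmark is bounded, the constraint is relaxed by a constant $\iota>0$, and the $N$ outcome vectors are free variables. For polyhedral $\mathcal C$, a linear formulation of size polynomial in $N$ is known. We prove the converse: a semidefinite formulation of polynomial size exists only if the closed cone generated by $\mathcal C$ is polyhedral. For every other weight set and every benchmark sample, second-order cone formulations have size exponential in $N$. For ellipsoids with $m\ge3$ this is tight up to the constant in the exponent. For ellipsoids with $m\ge5$, arbitrary semidefinite formulations have size at least $\exp(cN^{(m-4)/(4m-8)})$.

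**Key Words:** Stochastic Dominance, Sample Average Approximation, Extended Formulations, Second-Order Cone Programming, Semidefinite Programming

## 1 Introduction

A dominance constraint requires that every risk-averse decision maker prefer a random outcome to a benchmark. For scalar outcomes with finitely many scenarios, such constraints have compact linear formulations (Dentcheva and Ruszczyński, 2003; Luedtke, 2008). For outcomes in $\mathbb R^m$, Dentcheva and Ruszczyński (2009) compare all nonnegative weighted sums of the criteria. Homem-de-Mello and Mehrotra (2009) let the weights range over a polyhedron and show that finitely many of them suffice. Noyan and Rudolf (2013) obtain a similar reduction for conditional value-at-risk.

Hu et al. (2012) allow any convex weight set $\mathcal C\subseteq\mathbb R^m_+$. Their motivating example is a confidence ellipsoid built from a survey, which has a much shorter description than the convex hull of the responses. They remark that it is unclear whether the sampled constraint can then be reduced to finitely many constraints, and they treat it by cut generation.

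To state their model, assume that $\mathcal C$ contains a nonzero vector, let $e$ be the vector of ones, and put
$$\mathcal B:=\{v\in \mathrm{cl}(\mathrm{cone}(\mathcal C)) : e^Tv=1\}.$$
Given a benchmark sample $Y^1,\dots,Y^N$ and a constant $\iota>0$, let $\mathcal D_N$ be the set of $(h^1,\dots,h^N)\in\mathbb R^{mN}$ such that
$$\sum_{j=1}^N\big[(\eta-v^Th^j)_+-(\eta-v^TY^j)_+\big]\le N\iota\qquad\text{for all }(\eta,v)\in\mathbb R\times\mathcal B. \tag{1.1}$$
The sample average approximation of Hu et al. (2012) is equivalent to
$$\min\{f(z): z\in Z,\ (H(z,X^1),\dots,H(z,X^N))\in\mathcal D_N\}. \tag{SASD}$$
A formulation of $\mathcal D_N$ therefore reformulates (SASD) for every outcome map $H$.

Does the short description of an ellipsoid carry over to $\mathcal D_N$? More generally, which weight sets admit a small exact formulation? In this paper we show that only the polyhedral ones do. The table gives the least possible size for large $N$, when $\mathcal C$, $\iota>0$ and a bound on the benchmark are fixed.

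| Weight set | Second-order cone | Semidefinite |
|---|---|---|
| $\mathcal B$ a polytope (known) | $N^{O(m)}$ | $N^{O(m)}$ |
| $\mathcal B$ not a polytope | $\ge 2^{cN}$ | $\ge\exp(c(\log N)^{3/2})$ |
| Ellipsoid, $m\ge3$ | $2^{\Theta(N)}$ | $\ge\exp(cN^{(m-4)/(4m-8)})$ if $m\ge5$ |

The lower bounds hold for every benchmark sample, and the formulation may depend on that sample in any way.

Lower bounds on formulations rest on the factorization theorems of Yannakakis (1991) and Gouveia et al. (2013). For the cut polytope they were proved by Fiorini et al. (2015) for linear programs, by Fawzi and Parrilo (2013) for semidefinite blocks of fixed order, and by Lee et al. (2015) for general semidefinite programs. Exponential or nearly exponential semidefinite bounds are now known for matching (OpenAI, 2026) and constraint satisfaction (Kothari and Lin, 2026). These results concern combinatorial polytopes. Here each fixed polytope of weights gives a small linear program, and the growth is caused by curvature. Fawzi (2019) and Averkov (2019) study curved sets that have no formulation with small blocks at all. For an ellipsoid, in contrast, $\mathcal D_N$ has one with blocks of order two.

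We first give the upper bounds. Next, we magnify a formulation at a curved boundary point of $\mathcal B$ and obtain sum-of-squares representations for polynomials that encode packings of balls. Finally, three choices of packing yield the three lower bounds.

## 2 Notions, Assumptions and Basic Propositions

**Definition 2.1** *A formulation of a convex set $K$ is a representation*
$$K=\{x:\exists w \text{ with } (x,w)\in\mathcal L,\ L_i(x,w)\succeq0,\ i=1,\dots,t\},$$
*where $\mathcal L$ is an affine subspace and each block $L_i$ is an affine map into the symmetric matrices of order $b_i$. Its size is $\sum_i b_i$.*

The inequality $\|x\|\le z$ holds if and only if there are $a_i$ with $\sum_i a_i\le z$ and $\left(\begin{smallmatrix}a_i&x_i\\x_i&z\end{smallmatrix}\right)\succeq0$. We therefore identify second-order cone formulations with those having all $b_i\le2$. Fixing some coordinates of $x$ does not change the block orders. An *ellipsoid* is a set $\{\bar v+\Gamma w:\|w\|\le1\}\subseteq\mathbb R^m_+$ with $\Gamma$ invertible.

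We shall use the following result, in which subsets of $\{1,\dots,n\}$ are identified with their indicator vectors.

**Lemma 2.1 (Razborov, 1992)** *There are absolute constants $\alpha\in(0,1]$ and $\beta>0$ with the following property. For all large $n$ there are probability measures $\mu_0$ and $\mu_1$ on pairs $(J,s)$ of subsets of $\{1,\dots,n\}$, with $\mu_i$ supported on the pairs with $|J\cap s|=i$, such that every product set $\mathcal R$ satisfies $\mu_1(\mathcal R)\ge\alpha\mu_0(\mathcal R)-2^{-\beta n}$.*

The lower bounds require two assumptions:

(A0) $\iota>0$, and $\|Y^i-Y^j\|_\infty\le\Omega$ for all $i,j$, where $\Omega>0$.

(A1) $\mathcal B$ is not a polytope.

From now on we fix
$$\delta:=\min\{\alpha/4,\ 1/100\},\qquad n:=\Big\lfloor N\min\big\{1,\sqrt{\delta\iota/(4\Omega)}\big\}\Big\rfloor, \tag{2.1}$$
and suppose that $n\ge1$. For fixed $\iota$ and $\Omega$, the number $n$ grows linearly with $N$.

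Part (1) of the next proposition is due to Homem-de-Mello and Mehrotra (2009); see also Theorem 4.1 of Hu et al. (2012).

**Proposition 2.1** *Fix $\mathcal C$.*

*(1) If $\mathcal B$ is a polytope, $\mathcal D_N$ has a linear formulation of size $O(N^{m+1})$.*

*(2) If $\mathcal C$ is an ellipsoid, $\mathcal D_N$ has a second-order cone formulation of size $O(N2^N)$.*

*Proof:* (1) The left side of (1.1) attains its maximum in $\eta$ at some $\eta=v^TY^i$. With this substitution it is convex in $v$ on each cell cut out of $\mathcal B$ by the hyperplanes $v^T(Y^i-Y^j)=0$. For each $i$ these cells have $O(N^{m-1})$ vertices, and the constraint at a vertex takes $O(N)$ linear inequalities.

(2) We have $\sum_j(\eta-v^Th^j)_+=\max_S\sum_{j\in S}(\eta-v^Th^j)$, where $S\subseteq\{1,\dots,N\}$. By linear programming duality,
$$\max_\eta\Big\{|S|\eta-\sum_i(\eta-v^TY^i)_+\Big\}=\min_{\lambda}\sum_i\lambda_iv^TY^i,$$
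where $\lambda\in[0,1]^N$ and $\sum_i\lambda_i=|S|$. Put $y=N\iota e+\sum_{j\in S}h^j-\sum_i\lambda_iY^i$. Then (1.1) says that $\min_{v\in\mathcal B}\max_\lambda v^Ty\ge0$ for every $S$. By the minimax theorem, this holds if and only if for every $S$ some such $\lambda$ gives $v^Ty\ge0$ on $\mathcal C$, that is, $\|\Gamma^Ty\|\le\bar v^Ty$. □

Thus a finite reduction exists for ellipsoids. To test a given point, one needs only the $O(N^m)$ sets $S=\{j:v^Th^j<\eta\}$. The difficulty lies in describing all feasible points at once.

**Proposition 2.2** *If $\mathcal D_N$ has a formulation, then $\mathcal B$ is semialgebraic.*

*Proof:* Fixing $h^j=Y^j$ for $j\ge2$ leaves the set $Y^1-N\iota e+\mathcal C^*$, where $\mathcal C^*$ is the dual cone. By the Tarski–Seidenberg theorem, $\mathcal C^*$ and its dual $\mathrm{cl}(\mathrm{cone}(\mathcal C))$ are semialgebraic. □

We may therefore assume that $\mathcal B$ is semialgebraic. Its set $\mathcal E$ of extreme points is then semialgebraic, and we write $\kappa:=\dim\mathcal E$. Assumption (A1) means that $\kappa\ge1$. For an ellipsoid with $m\ge3$ we have $\kappa=m-2$.

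## 3 Local Analysis at a Curved Boundary Point

A *packing* in $\mathbb R^k$ is a family of disjoint open balls with centers $\theta_j$ and radii $r_j$, indexed by a set $J\subseteq\{1,\dots,n\}$. Its polynomial is
$$P(\tau,s):=1+\sum_{j\in J}s_j\Big(\frac{\|\tau-\theta_j\|^2}{r_j^2}-1\Big),\qquad \tau\in\mathbb R^k,\ s\in[0,1]^n. \tag{3.1}$$
Since $\tau$ lies in at most one ball, $P\ge0$. Each ball will represent a small region of weights under which one scenario is a loss.

The next theorem shows that one formulation must certify the nonnegativity of all these polynomials, up to the margin $\delta$. Examining a lift through the leading forms of sums of squares at a smooth point is an idea of Scheiderer (2018). Here we also keep track of dimensions.

**Theorem 3.1** *Suppose that (A0) holds, that $1\le k\le\kappa$, and that $\mathcal D_N$ has a formulation with block orders $b_1,\dots,b_t$. Put $b_0=1$. Then there are spaces $W_0,\dots,W_t$ of functions on $\{0,1\}^n$, with $\dim W_i\le kb_i^2$, such that for every packing in $\mathbb R^k$,*
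$$P(\tau,(1-\delta)s)=\sum_{i=0}^t\sum_{l=1}^{b_i^2}g_{il}(\tau,s)^2,\qquad\tau\in\mathbb R^k,\ s\in\{0,1\}^n, \tag{3.2}$$
*where each $g_{il}$ is affine in $\tau$ with coefficients in $W_i$. The spaces $W_i$ do not depend on the packing.*

*Proof:* We use three standard facts (Bochnak et al., 1998). Semialgebraic sets have analytic semialgebraic stratifications. Semialgebraic families of nonempty sets have semialgebraic selections. Semialgebraic functions on open sets are analytic on dense open subsets.

By the first fact, there is an analytic semialgebraic embedding $v(\cdot)$ of an open set $U\subseteq\mathbb R^\kappa$ onto a relatively open subset of $\mathcal E$. Shrinking $U$ preserves these properties.

*Step 1: choice of scenarios.* Fix $v^*\in v(U)$ and sort the numbers $v^{*T}Y^j$, whose range is at most $\Omega$. They contain at least $N/(2n)$ disjoint groups of $n$ consecutive values. One group has range at most $2\Omega n/N\le\delta N\iota/(2n)$. After renumbering, there are therefore $\eta_0$ and a relatively open neighborhood $\mathcal N$ of $v^*$ in $\mathcal B$ with
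$$\eta_0\le v^TY^j\le\eta_0+\delta N\iota/n\qquad(v\in\mathcal N,\ j\le n). \tag{3.3}$$
Shrink $U$ so that $v(U)\subseteq\mathcal N$. Let $K$ be the section of $\mathcal D_N$ given by $h^j=Y^j$ for $j>n$; it is nonempty. Taking $\eta=\eta_0$ in (1.1) shows that the affine functions
$$a_{\tau,s}(h):=1+\frac1{N\iota}\sum_{j\le n}s_j\big(v(\tau)^Th^j-\eta_0\big),\qquad\tau\in U,\ s\in\{0,1\}^n,$$
are nonnegative on $K$.

*Step 2: dual certificates.* In the formulation of $K$, replace $\mathcal L$ by the affine hull of the feasible pairs $(h,w)$, and compress each block to its range at a relative interior point. The result is strictly feasible, describes the same set, and has no larger blocks. Add the block $L_0=1$. Conic duality gives square matrices $G_i(\tau,s)$ with
$$a_{\tau,s}(h)=\sum_{i=0}^t\big\|L_i(h,w)^{1/2}G_i(\tau,s)\big\|_F^2 \tag{3.4}$$
for all feasible $(h,w)$. Select the $G_i$ semialgebraically, and shrink $U$ so that they are analytic in $\tau$ for every $s$.

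*Step 3: choice of a boundary point.* Call a point of $\mathcal B$ *farthest* if it maximizes the distance from some $x\in\mathbb R^m$. Such points are extreme. Letting $x$ recede to infinity shows that their closure has the same support function as $\mathcal B$, and hence contains $\mathcal E$. Thus $v(U)$ contains a farthest point $v_0$, and we translate $\tau$ so that $v_0=v(0)$.

For the corresponding $x$, the affine function $\ell(v)=2(v-v_0)^T(x-v_0)$ satisfies
$$\ell(v_0)=0,\qquad\ell(v)\ge\|v-v_0\|^2\quad(v\in\mathcal B). \tag{3.5}$$
Hence $\ell(v(\tau))$ has a positive definite Hessian at $0$. After a linear change of $\tau$, there is an affine map $\xi:\mathbb R^m\to\mathbb R^k$ with
$$\ell(v(\tau))=\|\tau\|^2+O(\|\tau\|^3),\qquad\xi(v(\tau))=\tau'+O(\|\tau\|^2), \tag{3.6}$$
where $\tau'=(\tau_1,\dots,\tau_k)$. Nothing so far depends on a packing.

*Step 4: feasible outcomes.* Fix a packing. For $\epsilon>0$ define the affine functions
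$$p_j(v)=\begin{cases}r_j^{-2}\big(\epsilon^{-2}\ell(v)-2\epsilon^{-1}\theta_j^T\xi(v)+\|\theta_j\|^2\big)-1+\sqrt\epsilon,&j\in J,\\[2pt] \epsilon^{-1}\ell(v),&j\notin J.\end{cases}$$
We claim that, for small $\epsilon$,
$$\sum_{j\le n}(-p_j(v))_+\le1\qquad(v\in\mathcal B). \tag{3.7}$$
By convexity it suffices to consider $v\in\mathcal E$ at which some $p_j$ is negative. Then (3.5) gives $\|v-v_0\|=O(\epsilon)$. Since $v(U)$ is relatively open in $\mathcal E$, we have $v=v(\epsilon\tau)$ with $\tau$ bounded independently of $\epsilon$. By (3.6), for every $j\in J$,
$$p_j(v)\ge r_j^{-2}\|\tau'-\theta_j\|^2-1+\sqrt\epsilon-O(\epsilon).$$
The balls are disjoint, so at most one $p_j(v)$ is negative, and it is at least $-1$. This proves (3.7).

Because $e^Tv=1$ on $\mathcal B$, there are vectors $h^j_\epsilon$, $j\le n$, with
$$v^Th^j_\epsilon=\eta_0+(1-\delta)N\iota\,p_j(v)\qquad(v\in\mathcal B).$$
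The left side of (1.1) is at most $\sum_{j\le n}(v^TY^j-v^Th^j_\epsilon)_+$. For $v\in\mathcal N$, (3.3) and (3.7) bound this sum by $\delta N\iota+(1-\delta)N\iota$. On $\mathcal B\setminus\mathcal N$, all $p_j$ tend to infinity uniformly as $\epsilon\downarrow0$, so the sum eventually vanishes. Thus $h_\epsilon\in K$ for small $\epsilon$.

From now on restrict $\tau$ to $\mathbb R^k\times\{0\}$. By (3.6),
$$a_{\epsilon\tau,s}(h_\epsilon)\to P(\tau,(1-\delta)s)\qquad\text{uniformly for }\|\tau\|\le1. \tag{3.8}$$

*Step 5: passage to the limit.* Let $V_i$ be the span of the entries of $G_i$, viewed as functions of $(\tau,s)$ with $\tau$ in a small ball about $0$. Then $\dim V_i\le b_i^2$. Filter $V_i$ by the order of vanishing at $\tau=0$, minimized over $s$, and choose a basis $\phi_1,\phi_2,\dots$ adapted to this filtration. By analyticity each $\phi_l$ has a finite order $d_l$, and
$$\epsilon^{-d_l}\phi_l(\epsilon\tau,s)\to\phi_l^0(\tau,s)$$
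uniformly for $\|\tau\|\le1$. The leading forms $\phi^0_l$ are homogeneous polynomials in $\tau$, and they are linearly independent by the choice of basis. Let $W_i$ be spanned by the coefficients of those $\phi_l^0$ with $d_l\le1$. Each contributes at most $k$ functions, so $\dim W_i\le kb_i^2$.

Apply (3.4) at $h_\epsilon$ and $\epsilon\tau$. Each matrix entry in the $i$th term has the form $\sum_lc_{l,\epsilon}\,\epsilon^{-d_l}\phi_l(\epsilon\tau,s)$. By (3.8) it stays bounded for $\|\tau\|\le1$. Independence of the leading forms then keeps the coefficients $c_{l,\epsilon}$ bounded.

Along a subsequence, all entries converge to combinations $g_{il}$ of the leading forms. This gives (3.2) as an identity of polynomials in $\tau$. Its left side has degree at most two, and top-degree terms cannot cancel in a sum of squares. Hence each $g_{il}$ is affine in $\tau$, with coefficients in $W_i$. □

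## 4 Lower Bounds for Second-Order Cone Formulations

We apply Theorem 3.1 to equal intervals on a line. The last step of the proof uses Lemma 2.1 as Braun et al. (2015) do for linear programs.

**Theorem 4.1** *Suppose that (A0) and (A1) hold and that $n$ exceeds an absolute constant. If $\mathcal D_N$ has a formulation with $t$ blocks, each of order at most $b$, then*
$$t+1\ \ge\ \frac{\alpha\delta}{45\,n^3}\,2^{\beta n/(b^4+1)}.$$

*Proof:* For $J\subseteq\{1,\dots,n\}$, take the packing in $\mathbb R$ with $\theta_j=2j$ and $r_j=1$ for $j\in J$. Let $P_{J,i}(\tau,s)$ be the contribution of block $i$ to (3.2), and put
$$\Phi_i(J,s):=\min_{0\le\tau\le2n}P_{J,i}(\tau,s),\qquad\Phi:=\sum_{i=0}^t\Phi_i.$$
If $J\cap s=\emptyset$, the $P_{J,i}(\cdot,s)$ are nonnegative polynomials with sum one. They are therefore constant, and $\Phi(J,s)=1$. If $J\cap s=\{j\}$, evaluation at $\tau=2j$ gives $\Phi(J,s)\le\delta$.

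For $0\le\tau\le2n$, the function $P_{J,i}(\tau,\cdot)$ takes values in $[0,5n^3]$. It belongs to the span $U_i$ of products of two elements of $W_i$, and $\dim U_i\le b^4$. Give $U_i$ the supremum norm, so that evaluations at points $s$ lie in the dual unit ball.

Let $\zeta=\delta/(5n^3(t+1))$. A maximal $\zeta$-separated set of these evaluations has at most $(3/\zeta)^{b^4}$ elements. It partitions the cube into classes, with representatives $s^{(i)}$, such that
$$|\Phi_i(J,s)-\Phi_i(J,s^{(i)})|\le5n^3\zeta\qquad\text{for all }J.$$
Hence $\widetilde\Phi(J,s):=\sum_i\Phi_i(J,s^{(i)})$ is within $\delta$ of $\Phi$.

The function $\widetilde\Phi$ is a sum of at most $(t+1)(3/\zeta)^{b^4}$ terms. Each is the indicator of a class times a function of $J$ with values in $[0,5n^3]$. Applying Lemma 2.1 to the superlevel sets of each term and integrating gives
$$2\delta\ \ge\ E_{\mu_1}\widetilde\Phi\ \ge\ \alpha(1-\delta)-5n^3(t+1)(3/\zeta)^{b^4}2^{-\beta n}.$$
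By (2.1), $\alpha(1-\delta)-2\delta\ge\alpha/3$. Thus $(3/\zeta)^{b^4+1}\ge(\alpha/3)2^{\beta n}$, which implies the claim. □

Together with Proposition 2.1 (2), this determines the growth rate for ellipsoids.

**Corollary 4.1** *Fix $\iota>0$, $\Omega$ and an ellipsoid $\mathcal C$ with $m\ge3$. For every sample satisfying (A0), the smallest second-order cone formulation of $\mathcal D_N$ has size $2^{\Theta(N)}$.*

## 5 Lower Bounds for Semidefinite Formulations

For blocks of unrestricted order we proceed in two stages. We first find packings whose polynomials have no approximate sum-of-squares representation of low degree in $s$. We then show that a small formulation would supply one.

### 5.1 A Degree Bound

In this subsection a packing has $q$ balls with centers in the unit ball, and we write its polynomial as $P(\tau,y)$ with $y\in[0,1]^q$.

**Definition 5.1** *Let $\nu$ be a positive integer and $R\ge1$. A packing is $(\nu,R)$-crowded if, for every choice of closed halfspaces $H_j$ with $\theta_j\in\partial H_j$, there is a point $\tau$ with $\|\tau\|\le1$ such that*
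$$\tau\in H_j\quad\text{and}\quad\|\tau-\theta_j\|\le Rr_j$$
*for at least $\nu$ indices $j$.*

**Proposition 5.1**

*(1) The $2^\nu-1$ intervals removed from $[0,1]$ in the first $\nu$ stages of the middle-thirds Cantor construction form a $(\nu,3)$-crowded packing.*

*(2) For even $a$, divide $[0,k^{-1/2}]^k$ into $a^k$ equal cubes. Their inscribed balls form an $((a/2)^k,\,2a\sqrt k)$-crowded packing.*

*Proof:* (1) Start from $[0,1]$. At each stage, pass to the outer third that lies in the half-line assigned to the middle third just removed. A point of the final interval lies in all $\nu$ of these half-lines, and within $3r_j$ of each corresponding center.

(2) Each $H_j$ contains a vertex of the large cube, so some vertex lies in at least $a^k/2^k$ halfspaces. The large cube has diameter one, and each radius is $1/(2a\sqrt k)$. □

The next proof adapts the sensitivity argument of Nisan and Szegedy (1994).

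**Lemma 5.1** *Let $P$ belong to a $(\nu,R)$-crowded packing and let $0\le\delta'\le1/50$. Suppose that $g(\tau,y)$ takes values in a Euclidean space, is affine in $\tau$, has degree at most $d\ge1$ in $y$, and satisfies*
$$\Big|\,\|g(\tau,y)\|-P(\tau,(1-\delta')y)^{1/2}\Big|\le\frac1{20}\qquad(\|\tau\|\le1,\ y\in\{0,1\}^q).$$
*Then $d>\sqrt\nu/(12R)$.*

*Proof:* Let $\varphi$ be the component of $g$ in the direction of $g(0,0)$, and let $e_j$ be the $j$th unit vector. For $\|\tau\|\le1$,
$$\varphi(\tau,0)=2\varphi(0,0)-\varphi(-\tau,0)\ge0.85,\qquad\varphi(\theta_j,e_j)\le\sqrt{\delta'}+0.05\le0.2.$$
Since $\varphi(\cdot,e_j)$ is affine, it is at most $0.2$ on a halfspace $H_j$ with $\theta_j\in\partial H_j$. Take a point $\tau$ and a set $I$ of $\nu$ indices as in Definition 5.1.

Let $y$ vanish outside $I$ and have independent Bernoulli($\lambda$) coordinates in $I$. Then $\psi(\lambda):=E[\varphi(\tau,y)]$ is a polynomial of degree at most $d$, and
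$$\psi'(0)=\sum_{j\in I}[\varphi(\tau,e_j)-\varphi(\tau,0)]\le-\nu/2.$$
For such $y$ we have $P(\tau,(1-\delta')y)\le1+R^2\sum_jy_j$. Jensen's inequality gives $|\psi(\lambda)|\le2+R\sqrt{\nu\lambda}$ on $[0,1]$.

The odd polynomial $u(x)=(\psi(x^2)-\psi(0))/x$ has degree less than $2d$ and satisfies
$$u'(0)=\psi'(0),\qquad|u(x)|\le4/|x|+R\sqrt\nu\quad(0<|x|\le1).$$
Let $u^*$ be the maximum of $|u|$ on $[-1,1]$. Bernstein's inequality states that $|u'(x)|\le2du^*/\sqrt{1-x^2}$. As $u(0)=0$, it gives $|u(x)|<u^*$ for $|x|\le1/(4d)$. The maximum is therefore attained outside this interval, and $u^*\le16d+R\sqrt\nu$. Applying the inequality at zero yields
$$\nu/2\le32d^2+2dR\sqrt\nu.$$
If $d\le\sqrt\nu/(12R)$, the right side is at most $7\nu/18$, a contradiction. □

### 5.2 From Degree to Size

The passage from degree to size through random restrictions is due to Lee et al. (2015). Kothari and Lin (2026) prove a lifting theorem of exponential strength that involves a noise operator. We need a statement of this kind that preserves the affine dependence on $\tau$. We claim no novelty for the general method, and give a complete proof in Appendix A.

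**Lemma 5.2** *In the setting of Theorem 3.1, let $M=\dim(W_0+\dots+W_t)$. Consider a packing of $q$ balls in $\mathbb R^k$, and let $\Lambda$ be the maximum of $P(\tau,y)$ over $\|\tau\|\le1$ and $y\in[0,1]^q$. Let $d,p$ be positive integers with $n\ge300q^2p4^p$. Then there are $\delta'\in[0,1/50]$ and a Euclidean-valued $g$, affine in $\tau$ and of degree at most $d$ in $y$, such that*
$$\Big|\,\|g(\tau,y)\|-P(\tau,(1-\delta')y)^{1/2}\Big|\le3\cdot2^{-pd}M^{3/2}\Lambda^{1/2}\qquad(\|\tau\|\le1,\ y\in\{0,1\}^q).$$

**Theorem 5.1** *Suppose that (A0) and (A1) hold, and let $\sigma$ be the size of any formulation of $\mathcal D_N$.*

*(1) There are absolute constants $c>0$ and $n_0$ such that $\sigma\ge\exp(c(\log n)^{3/2})$ for $n\ge n_0$.*

*(2) If $\kappa\ge k\ge3$, then $\sigma\ge\exp(c_kn^{(k-2)/(4k)})$ for $n\ge n_k$, where $c_k>0$ and $n_k$ depend only on $k$.*

*Proof:* Theorem 3.1 gives $M\le k(\sigma^2+1)$. Take a $(\nu,R)$-crowded packing with $d:=\lfloor\sqrt\nu/(12R)\rfloor\ge1$. By Lemma 5.1, the error bound in Lemma 5.2 must exceed $1/20$. Hence
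$$3600\,k^3(\sigma^2+1)^3\Lambda\ \ge\ 4^{pd}\qquad\text{whenever }n\ge300q^2p4^p. \tag{5.1}$$

(1) Use the Cantor packing with $k=1$ and $p=\nu$, where $\nu$ is the largest integer with $300\nu16^\nu\le n$. Then $\nu=\Theta(\log n)$, $pd=\Theta(\nu^{3/2})$ and $\log\Lambda=O(\nu)$. The claim follows from (5.1).

(2) Use the grid packing with $p=1$, where $a$ is the largest even integer with $1200a^{2k}\le n$. Then $d=\Theta(a^{k/2-1})=\Theta(n^{(k-2)/(4k)})$ and $\log\Lambda=O(\log n)$, with constants depending on $k$. Apply (5.1) again. □

Proposition 2.1 (1) and Theorem 5.1 now answer the question of Section 1.

**Corollary 5.1** *Fix $\mathcal C$, $\iota>0$ and a bounded sequence $Y^1,Y^2,\dots$. The sets $\mathcal D_N$ have semidefinite formulations of size polynomial in $N$ if and only if $\mathrm{cl}(\mathrm{cone}(\mathcal C))$ is polyhedral. If $\mathcal C$ is an ellipsoid and $m\ge5$, there is $c>0$ such that every formulation has size at least $\exp(cN^{(m-4)/(4m-8)})$ for large $N$.*

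### 5.3 Compact Decision Sets

The outcomes $h_\epsilon$ in Section 3 are unbounded, whereas $Z$ in (SASD) is usually compact. For a deterministic benchmark, compactness does not help.

**Proposition 5.2** *Suppose that (A1) holds, $\iota>0$ and $Y^1=\dots=Y^N=y$. Let $Z$ be a box containing $\bar h=(y-N\iota e,y,\dots,y)$ in its interior. Then Theorems 4.1 and 5.1 hold for $\mathcal D_N\cap Z$, with $n=N-1$ and with $t$ and $\sigma$ increased by one.*

*Proof:* Here (1.1) reads $\sum_j(v^Ty-v^Th^j)_+\le N\iota$ for $v\in\mathcal B$. Homogenizing a formulation of $\mathcal D_N\cap Z$ and adding one scalar block gives a formulation of
$$\{x:\bar h+x/\lambda\in\mathcal D_N\cap Z\text{ for some }\lambda\ge1\}.$$
Fix $x^1=N\iota e$. For every $\lambda\ge1$, membership in $\mathcal D_N$ becomes
$$\sum_{j\ge2}(-v^Tx^j)_+\le N\iota\qquad(v\in\mathcal B),$$
and membership in $Z$ holds for large $\lambda$. This is a set of the form (1.1) with $N-1$ scenarios and zero benchmark. It satisfies (A0) with arbitrarily small $\Omega$. □

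## 6 Conclusions

We have characterized the fixed weight sets for which the relaxed sample dominance constraint, with a bounded benchmark and free outcomes, has exact semidefinite formulations of polynomial size. Replacing a polytope of weights by an ellipsoid raises the second-order cone size from polynomial to exponential, already for three criteria. This supports the use of cut generation for such models.

The semidefinite lower bounds are not matched by upper bounds. In particular, we do not know whether ellipsoids with $m=3$ or $m=4$ admit semidefinite formulations of quasi-polynomial size. We have not treated $\iota=0$. The results also leave room for small approximate formulations, and for small exact ones that use special structure of $H$.

## A The Proof of Lemma 5.2

Put $L=300qp4^p$ and $\gamma=1/(100pd)$. Choose $q$ disjoint groups of $L$ indices in $\{1,\dots,n\}$. A *selection* $\rho$ picks one index from each group, and $s_\rho\in\{0,1\}^q$ denotes the selected coordinates of $s$. Assigning the $j$th ball to the $j$th selected index gives a packing to which Theorem 3.1 applies.

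*Normalization.* Let $W=W_0+\dots+W_t$. Choose points $s^1,\dots,s^M$ of the cube that maximize the absolute determinant of the evaluation matrix of a basis of $W$. By Cramer's rule, the Lagrange basis at these points is bounded by one in absolute value. Let $w(s)\in\mathbb R^M$ be the vector of its values, divided by $\sqrt M$. Then $Q_0(s):=w(s)w(s)^T$ satisfies $0\preceq Q_0\preceq I$.

By (3.2) there are matrices $B_\rho(\tau)$, affine in $\tau$, with
$$P(\tau,(1-\delta)s_\rho)=\mathrm{tr}\big(B_\rho(\tau)Q_0(s)B_\rho(\tau)^T\big). \tag{A.1}$$
Since $\sum_iQ_0(s^i)=I/M$, summing (A.1) over these points gives
$$\|B_\rho(\tau)\|_F^2\le M^2\Lambda\qquad(\|\tau\|\le1). \tag{A.2}$$

*Smoothing.* Define $(\mathcal TF)(s)=E[F(s\circ z)]$, where $\circ$ is the coordinatewise product and $z$ has independent Bernoulli($1-\gamma$) coordinates. Set
$$Q_{i+1}:=4\big(\mathcal TQ_i-(\mathcal TQ_i)^2\big).$$
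The map $x\mapsto4x(1-x)$ preserves $[0,1]$, so $0\preceq Q_i\preceq I$ for all $i$. Iterating $\mathcal TQ_i=(\mathcal TQ_i)^2+Q_{i+1}/4$ gives
$$\mathcal T^{pd}Q_0=\sum_{i=0}^{pd-1}4^{-i}\,\mathcal T^{pd-1-i}\big[(\mathcal TQ_i)^2\big]+4^{-pd}Q_{pd}.$$
Every power of $\mathcal T$ is an average of substitutions $s\mapsto s\circ z$, and each substitution commutes with $\mathcal T$. Hence
$$\mathcal T^{pd}Q_0=\sum_\omega\pi_\omega(\mathcal TF_\omega)^2+4^{-pd}Q_{pd} \tag{A.3}$$
for finitely many matrix functions $0\preceq F_\omega\preceq I$ and positive weights with $\sum_\omega\pi_\omega\le4/3$. None of these depends on $\rho$.

Define $\delta'$ by $1-\delta'=(1-\delta)(1-\gamma)^{pd}$, so that $\delta'\le1/50$. Since $P$ is affine in its second argument, applying $\mathcal T^{pd}$ to (A.1) and using (A.2) and (A.3) gives
$$0\le P(\tau,(1-\delta')s_\rho)-\sum_\omega\pi_\omega\|B_\rho(\tau)\,\mathcal TF_\omega(s)\|_F^2\le4^{-pd}M^2\Lambda. \tag{A.4}$$

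*Fourier decay.* Fix $F=F_\omega$ and write $\mathcal TF=\sum_AC_A\chi_A$, where $\chi_A(s)=\prod_{i\in A}(2s_i-1)$. For $\vartheta=(1-\gamma)/2$, the products
$$\prod_{i\in A}\frac{s_i-\vartheta}{\sqrt{\vartheta(1-\vartheta)}}$$
form an orthonormal basis for the product Bernoulli($\vartheta$) measure. The operator $\mathcal T$ maps this product to $\big(\frac{1-\gamma}{1+\gamma}\big)^{|A|/2}\chi_A$. As $\|F\|_F^2\le M$ pointwise, Parseval's identity implies
$$\sum_A(1+\gamma)^{|A|}\|C_A\|_F^2\le M. \tag{A.5}$$

*Random restriction.* Let $\rho$ be a uniform selection, and let the unselected coordinates $\tilde s$ be uniform. Collecting terms according to their selected coordinates, write
$$\mathcal TF(s)=\sum_{S\subseteq\{1,\dots,q\}}\chi_S(s_\rho)\,F_{\rho,S}(\tilde s).$$
A set $A$ contains exactly $u$ selected indices with probability at most
$$\binom{|A|}{u}L^{-u}\le(1+\gamma)^{|A|}(\gamma L)^{-u}.$$
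Parseval's identity in $\tilde s$ and (A.5) therefore give
$$E\sum_{|S|=u}\|F_{\rho,S}\|_F^2\le M(\gamma L)^{-u}.$$
For $u>d$ we have $\binom qu\le(3q/d)^u$, and our parameters satisfy $3q/(d\gamma L)=4^{-p}$. By the triangle and Cauchy–Schwarz inequalities, for every fixed $y\in\{0,1\}^q$,
$$\Big(E\Big\|\sum_{|S|>d}\chi_S(y)F_{\rho,S}\Big\|_F^2\Big)^{1/2}\le\sqrt M\sum_{u>d}2^{-pu}\le\sqrt M\,2^{-pd}. \tag{A.6}$$

*Construction of $g$.* Consider the Euclidean space of matrix-valued functions of $(\omega,\rho,\tilde s)$, with squared norm $\sum_\omega\pi_\omega E\|\cdot\|_F^2$. Let $\hat g(\tau,y)$ be the element with values $B_\rho(\tau)\,\mathcal TF_\omega(s)$, where $s$ has selected coordinates $y$ and remaining coordinates $\tilde s$. By (A.4),
$$\Big|\,\|\hat g(\tau,y)\|-P(\tau,(1-\delta')y)^{1/2}\Big|\le2^{-pd}M\Lambda^{1/2}.$$
Obtain $g$ from $\hat g$ by dropping the terms with $|S|>d$. It is affine in $\tau$ and has degree at most $d$ in $y$. By (A.2) and (A.6),
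$$\|\hat g(\tau,y)-g(\tau,y)\|\le\sqrt{4/3}\;2^{-pd}M^{3/2}\Lambda^{1/2}.$$
Adding the last two estimates proves the lemma. □
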